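# The ℓ₁ support vector machine and basis pursuit coincide only with quadratically many features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard-margin support vector machine (SVM) equals the minimum-norm interpolant of its labels when every training example is a support vector. Ardeshir, Sanford and Hsu showed that, for the Euclidean norm and $n$ Gaussian examples, this support vector proliferation begins at dimension $d=2n\log n$. They conjectured that the $\ell_1$ norm requires many more features. We prove lower bounds that hold for every data distribution with a density. First, the $\ell_1$-SVM requires $d=\Omega(n^2)$, and the $\ell_\infty$-SVM requires $d\ge(1-o(1))n\log_2 n$. Both orders are attained. Second, in every random feature model with $d\gg n$, the $\ell_1$-SVM has on average at least $(1-o(1))n^2/(2d)$ non-support vectors. Independent Cauchy features attain this constant, with a Poisson limit law. Finally, we construct a distribution on which the $\ell_4$-SVM exhibits proliferation below $2n\log n$.

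## 1 Introduction

Fix a norm on $\mathbb R^d$ and training data $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$. The hard-margin SVM solves

$$\min_w\|w\|\quad\text{such that}\quad y_iw^\top x_i\ge1\ \ \forall i\in[n],\tag{1}$$

and minimum-norm interpolation solves

$$\min_w\|w\|\quad\text{such that}\quad w^\top x_i=y_i\ \ \forall i\in[n].\tag{2}$$

Problem (2) is least squares for the $\ell_2$ norm and basis pursuit for the $\ell_1$ norm. The two problems have the same solution when all constraints in (1) are tight. This event is called *support vector proliferation* (SVP).

Ardeshir, Sanford and Hsu [1] located the SVP threshold for the $\ell_2$ norm and isotropic Gaussian features at $d=2n\log n$. For the $\ell_1$ norm they conjectured a threshold of order $\omega(n\log n)$, and they proved that about $1.29n$ Gaussian features are necessary. We ask how far such bounds can be improved, and how much of them survives when the distribution is chosen to favor SVP.

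1. *How few features can produce SVP for the $\ell_1$-SVM?*

   The answer is $\Theta(n^2)$. If $d=o(n^2)$, the probability of SVP tends to zero uniformly over all distributions with a density. Nothing is assumed about moments, independence of the coordinates, or how labels depend on features. In particular, the Gaussian threshold does grow faster than $n\log n$.

2. *Which features are best, and where exactly is their transition?*

   Among random feature models, which include all models with i.i.d. entries, Cauchy features asymptotically minimize the expected number of non-support vectors at the critical scale. Their probability of SVP is $\exp(-n^2/(2d))+o(1)$.

3. *Can another norm bring the threshold below $2n\log n$?*

   For $\ell_\infty$, the least dimension over all distributions lies between $1.44\,n\log n$ and $2.09\,n\log n$. For $\ell_4$, dimension $1.85\,n\log n$ suffices. For all sufficiently large finite $p$, dimension $1.75\,n\log n$ suffices for $\ell_p$.

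### 1.1 Outline of our results

Section 2 defines the data models and records some deterministic facts.

Section 3 bounds the probability of SVP for any polyhedral norm in terms of the face numbers of its unit ball (Theorem 1).

Section 4 finds the optimal constant for the $\ell_1$-SVM in random feature models (Theorems 2 and 3).

Section 5 matches the $\ell_\infty$ lower bound within a factor $1/\log2$ (Theorem 4).

Section 6 gives the $\ell_p$ example (Theorem 5) and states what remains open. Complete proofs are in the appendices.

### 1.2 Related work

**Conditions for SVP.** Muthukumar et al. [16] and Hsu, Muthukumar and Xu [13] initiated the study of SVP. Sufficient conditions are also known for mixture models [6, 19] and for kernels and structured features [14]. These results concern Hilbert norms and particular families of distributions. We know of no earlier superlinear lower bound that holds for all distributions.

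**Minimum $\ell_1$-norm interpolation.** Wang, Donhauser and Yang [18] and Kur and Pathak [15] give sharp estimates for basis pursuit with Gaussian features. Barzilai and Shamir [2] show that its behavior can change under other subgaussian distributions. Our estimate for Cauchy features is related to the inclusions for heavy-tailed random polytopes in [12]. We need the exact leading constant, and we prove the estimate directly.

**Optimization with random constraints.** Our basic tool is a sampling argument from computational geometry [8, 9, 11] and scenario optimization [4]. Lemmas 1 and 2 are versions of that argument and are not claimed as new. Campi and Garatti [5] relate the observed number of support constraints to the probability that a fresh constraint changes the solution. Our contribution is to bound that probability from the dimension and the norm alone. We do this by applying the sampling argument on each face of the unit ball with the constraints reversed, and then a second time to the features.

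**Approximate membership.** An SVM with SVP acts as a membership test: training examples reach the margin, and most fresh examples do not. Theorem 1 is an analogue of the space lower bound of Carter et al. [7]. Their counting argument does not apply directly, because the weights are real numbers. The examples in Sections 5 and 6 adapt the Bloom filter [3] and the idea of multiplying its counters [17].

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural unless a base is shown. We write $a_i=y_ix_i$, and $A\in\mathbb R^{n\times d}$ is the matrix with rows $a_i$. Throughout, $d\ge n\ge2$. A norm is *polyhedral* if its unit ball is a polytope, and then $f_k$ denotes the number of proper $k$-dimensional faces of the ball.

### 2.2 Optimization problems

For a nonempty set $I$ of examples, let $w_I$ solve (1) with the constraints in $I$, when these are feasible. Ties in (1) and (2) are broken by least Euclidean norm. Example $i$ is a *support vector* if $w_{[n]}^\top a_i=1$. The number of non-support vectors is

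$$Z_n=\#\{i\in[n]:w_{[n]}^\top a_i>1\},$$

so SVP is the event $Z_n=0$.

### 2.3 Formulations of SVP

We say that *strict SVP* occurs if (1) is feasible and deleting any one example strictly lowers its optimal value.

**Proposition 1.** *Let $\emptyset\ne I\subseteq I'$.*

1. *If $w_I$ satisfies the constraints in $I'$, then $w_{I'}=w_I$.*
2. *If $w_{I'}$ satisfies the constraints in $I'\setminus I$ strictly, then $w_I=w_{I'}$.*
3. *SVP occurs if and only if (1) and (2) have the same solution.*
4. *Strict SVP implies SVP, and the set of matrices $A$ with strict SVP is open.*

### 2.4 Data models

**Definition 1.** A *continuous sample* is one in which $a_1,a_2,\dots$ are i.i.d. from a distribution $\mu$ with a Lebesgue density on $\mathbb R^d$.

This covers i.i.d. examples whose features have a density, under any labeling rule. It also covers fixed labels, as in [1], when the features have a symmetric density.

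**Definition 2.** A *random feature sample* has entries $x_{ij}=\phi(\omega_i,\theta_j,\xi_{ij})$, where $(\omega_i,y_i)_i$, $(\theta_j)_j$ and $(\xi_{ij})_{i,j}$ are three independent i.i.d. families. We require that $x_{ij}$ have a density given $\omega_i$ and $\theta_j$.

Examples are matrices with i.i.d. continuous entries, and random Fourier or ReLU features with arbitrarily small Gaussian noise. Given $(\theta_j)_j$, such a sample is continuous, and $\mu$ then denotes the conditional law of $a_i$. All distributions may depend on $n$ and $d$.

**Remark 1 (Distributions without a density).** Some nondegeneracy is needed, since a point mass gives SVP in dimension one. Add independent $N(0,\sigma^2)$ noise to the entries of any sample. By Proposition 1(4) and Fatou's lemma,

$$\liminf_{\sigma\to0}\mathbb P_\sigma[\text{SVP}]\ge\mathbb P[\text{strict SVP}].$$

Thus our upper bounds on the probability of SVP hold for strict SVP without any density assumption. Likewise, each discrete construction below yields a continuous one with an arbitrarily small loss in probability.

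### 2.5 Previous results

We compare with two results of [1] for isotropic Gaussian features. Neither is used in our proofs.

**Theorem A** ([1, Theorem 4]). *For fixed $\gamma\in(0,2)$, the probability of SVP for the $\ell_2$-SVM tends to $0$ at $d=(2-\gamma)n\log n$ and to $1$ at $d=(2+\gamma)n\log n$.*

**Theorem B** ([1, Theorem 6]). *For a constant $C\approx1.29$, the probability of SVP for the $\ell_1$-SVM tends to $0$ when $d<Cn$.*

## 3 SVP lower bound for arbitrary samples

Define

$$\varepsilon(w)=\mu\{a:w^\top a>1\},\qquad\varepsilon_n=\varepsilon(w_{[n]}).$$

Thus $\varepsilon_n$ is the probability that a fresh example lies beyond the margin. For a polyhedral norm, it cannot be very small.

**Theorem 1 (Lower bound for polyhedral norms).** *Consider a polyhedral norm and a continuous sample. Put*

$$F_n=\sum_{b=1}^n\binom nb f_{b-1},\qquad\Lambda=\frac{n}{1+(e\sqrt n\,F_n)^{1/n}}.$$

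*Then, for every $t>0$,*

$$\mathbb P[\varepsilon_n\le t]\le e\sqrt n\,F_n\,t^n.\tag{3}$$

*If $\Lambda\ge1$, then SVP occurs with probability at most $9\sqrt\Lambda\,e^{-\Lambda}$.*

**Corollary 1.** *The following hold uniformly over continuous samples.*

1. *For the $\ell_1$ norm, $\Lambda\ge n^2/(24d)$, and $\Lambda\ge(1-o(1))n^2/(2ed)$ when $n,d/n\to\infty$. Hence $\mathbb P[\mathrm{SVP}]\to0$ if $d=o(n^2)$.*
2. *For the $\ell_\infty$ norm, $\Lambda\ge2^{-d/n}n^2/(16d)$. Hence $\mathbb P[\mathrm{SVP}]\to0$ if $d\le(1-\gamma)n\log_2n$ for a fixed $\gamma>0$.*

The proof, in Appendix B, starts from the fact that the norm is linear on the cone over each face of its ball. On the face that contains the normalized solution, the SVM therefore solves a linear program with as many tight constraints as variables.

Now reverse those constraints, and maximize instead of minimizing. The same point is still the unique optimum, but a fresh example now violates it with probability $\varepsilon_n$. If $\varepsilon_n$ were often tiny, a larger sample would give the reversed program several distinct optima. This bounds the contribution of each face and proves (3).

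## 4 Exact asymptotic threshold for random feature samples

When the features are drawn at random, they are themselves i.i.d. constraints of the dual program. Using this second source of randomness gains a factor of $e$.

**Theorem 2 (Sharp lower bound for random features).** *Consider the $\ell_1$-SVM on any sequence of random feature samples with $n\to\infty$ and $d/n\to\infty$. Put $\lambda_n=n^2/(2d)$.*

1. *$\mathbb EZ_n\ge(1-o(1))\lambda_n$.*
2. *If $\lambda_n\to\infty$, then $\mathbb P[\mathrm{SVP}]\le\exp(-(1-o(1))\lambda_n)$.*
3. *If $\lambda_n\to\lambda<\infty$, and $L\to\infty$ with $L=o(n)$, then*
$$\frac1L\sum_{m=n+1}^{n+L}\mathbb P[Z_m=0]\le e^{-\lambda}+o(1).$$

The window in part 3 may grow arbitrarily slowly. A single distribution shows that the constant in $\lambda_n$ is optimal in all three parts.

**Theorem 3 (Cauchy features are optimal).** *Let the $x_{ij}$ be i.i.d. standard Cauchy variables, and let the labels be fixed arbitrarily. If $n^2/(2d)\to\lambda\in[0,\infty)$, then for the $\ell_1$-SVM, $Z_n$ converges to $\mathrm{Poisson}(\lambda)$ in distribution and in all moments. In particular,*

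$$\mathbb P[\mathrm{SVP}]\to e^{-\lambda}.$$

**Remark 2.** This transition has width $\Theta(n^2)$, the same order as its location. The $\ell_2$ transition in Theorem A, by contrast, is sharp.

Cauchy features suit the $\ell_1$ norm because $\varepsilon(w)=\pi^{-1}\arctan\|w\|_1$. The SVM therefore minimizes $\varepsilon(w)$ over all feasible $w$. We show that it can do essentially no better than fitting each example with that example's largest coordinate.

Features that are designed jointly can improve the constant.

**Proposition 2.** *If $n^2/d$ has a positive finite limit, there are symmetric feature distributions for which, with any fixed labels, the $\ell_1$-SVM has strict SVP with probability at least $\exp(-n^2/(4d))-o(1)$.*

The constant $1/4$ is within a factor $e/2$ of the constant $1/(2e)$ in Corollary 1. Proofs for this section are in Appendix C.

## 5 SVP threshold for $\ell_\infty$-SVMs

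Split $d=sm$ coordinates into $s$ blocks of size $m$. A *hashed set* $B\subseteq[d]$ contains one uniformly random coordinate from each block, chosen independently. In this section and the next we specify the law of $a$. To obtain labeled data, take any labels and set $x=ya$.

**Theorem 4.** *Let $m=\lceil n/\log2\rceil$, $d=sm$, and $a=\mathbf 1_B-\frac1{2d}\mathbf 1$ for a hashed set $B$. The $\ell_\infty$-SVM has strict SVP with probability at least $1-n2^{-s}$.*

On this distribution the SVM computes the Bloom filter of the training set (Appendix D). By Corollary 1 and Theorem 4, the least dimension at which some continuous sample gives SVP with probability $1/2$ lies between

$$(1-o(1))\frac{n\log n}{\log2}\qquad\text{and}\qquad(1+o(1))\frac{n\log n}{(\log2)^2}.$$

## 6 Distribution-free thresholds for other $\ell_p$-SVMs?

For finite $p$, the weights can record how often each coordinate is used, and not only whether it is used. This is enough to pass below the constant $2$ of Theorem A.

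Fix $p\in[2,\infty)$. Let $r=1/(p-1)$ and $X\sim\mathrm{Poisson}(1)$, and put

$$\kappa=\mathbb E(1+X)^r=\mathbb EX^{1+r},\qquad R_p=\sup_{t\ge0}\big\{t\kappa-\log\mathbb Ee^{tX^r}\big\}.$$

**Theorem 5 (SVP below $2n\log n$).** *Let $c>1/R_p$ and $s=\lceil c\log n\rceil$. Let $a=\mathbf 1_B/s$, where $B$ is a hashed set with $s$ blocks of size $n$. Then the $\ell_p$-SVM in dimension $d=sn$ has strict SVP with probability tending to $1$. One may take $c=1.85$ for $p=4$, and $c=1.75$ for all sufficiently large $p$.*

No superlinear lower bound can hold for all norms at once. This follows from the classical neighborliness of the trigonometric moment curve [10].

**Proposition 3.** *For every $n\ge2$ and $\delta>0$, some norm and distribution on $\mathbb R^{2n-1}$ give strict SVP with probability at least $1-\delta$.*

Both results are proved in Appendix E. We have not proved a distribution-free lower bound for any fixed $1<p<\infty$, although we expect that $\Omega(n\log n)$ features are necessary. We also do not locate the $\ell_1$ threshold for Gaussian features, or close the constant-factor gaps in Proposition 2 and Theorem 4.

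## A Proofs for Section 2

**Proof of Proposition 1.** Parts 1 and 3 hold because a minimizer that lies in a smaller feasible set is also the minimizer there.

For part 2, suppose $w_I\ne w_{I'}$. Then $w_I$ is better in the lexicographic order on $(\|w\|,\|w\|_2)$. By convexity, every interior point of the segment between them is also better than $w_{I'}$. Points of that segment close to $w_{I'}$ are feasible for $I'$, a contradiction.

By part 2, deleting a non-support vector leaves the solution unchanged, so strict SVP implies SVP. The margin

$$M(I)=\max_{\|w\|\le1}\min_{i\in I}w^\top a_i$$

is continuous in $A$, and the optimal value of (1) is its reciprocal. Strict SVP is therefore the open condition $0<M([n])<M([n]\setminus\{i\})$ for all $i$. ∎

## B Proofs for Section 3

### B.1 Counting non-support vectors

**Lemma 1.** *For any norm and any continuous sample,*

$$\mathbb P[Z_{n+k}=k]=\binom{n+k}k\,\mathbb E\big[\mathbf 1\{Z_n=0\}\,\varepsilon_n^k\big]\qquad(k\ge0),\tag{4}$$

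$$\mathbb E\binom{Z_n}k=\binom nk\,\mathbb E\,\varepsilon_{n-k}^k\qquad(0\le k<n).\tag{5}$$

*The event in (4) includes feasibility. Moreover, for $u\ge1$,*

$$\mathbb P[Z_n=0,\ n\varepsilon_n\ge u]\le e^2\sqrt u\,e^{-u}.\tag{6}$$

*Proof.* By Proposition 1, a given set of $k$ examples consists of non-support vectors exactly when the SVM trained on the other examples satisfies those $k$ constraints strictly. In that case the two solutions agree. Conditioning on the other examples and summing over the $k$-sets gives (4) and (5).

By (4), the probability in (6) is at most $k!/u^k$. Take $k=\lfloor u\rfloor$ and use $k!\le e\sqrt k\,(k/e)^k$. ∎

### B.2 The reversed linear program

**Lemma 2.** *Let $g_1,\dots,g_b$ be i.i.d. from a distribution $\nu$ with a density on $\mathbb R^b$, and fix $c\ne0$. Let $v$ solve $v^\top g_i=1$ for all $i\in[b]$, and put $q=\nu\{g:v^\top g>1\}$. Let $G$ be the event that $c=\sum_i\alpha_ig_i$ with all $\alpha_i>0$. Then for $t>0$,*

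$$\mathbb P[G,\ q\le t]\le e\sqrt b\,t^b.$$

*Proof.* The $g_i$ are linearly independent almost surely. On $G$, every $u$ with $u^\top g_i\le1$ for all $i$ satisfies $c^\top u\le\sum_i\alpha_i$, with equality only at $u=v$.

Draw $m\ge b$ points. For each $b$-set $I\subseteq[m]$, define $G_I$ and $v_I$ as above, and consider the event

$$G_I\cap\{v_I^\top g_k<1\text{ for all }k\notin I\}.$$

On this event, $v_I$ is the unique maximizer of $c^\top u$ under all $m$ constraints $u^\top g_k\le1$, and $I$ is its set of tight constraints. These events are therefore disjoint. Since hyperplanes have $\nu$-measure zero,

$$\binom mb\,\mathbb E\big[\mathbf 1_G(1-q)^{m-b}\big]\le1.$$

Multiply by $e^{-\rho}\rho^m/m!$ and sum over $m\ge b$. This gives $\mathbb E[\mathbf 1_Ge^{-\rho q}]\le b!/\rho^b$ for every $\rho>0$. With $\rho=b/t$, we obtain $\mathbb P[G,q\le t]\le e^bb!\,(t/b)^b\le e\sqrt b\,t^b$. ∎

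### B.3 Proof of Theorem 1

Let $\Phi$ be a proper face of the unit ball, of dimension $b-1$. Its linear span $V$ has dimension $b$. Let $\Pi$ be the orthogonal projection onto $V$, and let $c\in V$ satisfy $c^\top u=1$ on $\Phi$. The vectors $\Pi a_i$ have a density on $V$. So, almost surely and for every face:

- any $b$ of them are linearly independent;
- no $b-1$ of them have $c$ in their span;
- no $b+1$ of them lie on an affine hyperplane of $V$.

For a $b$-set $I\subseteq[n]$, let $v_{\Phi,I}\in V$ solve $v^\top a_i=1$ for $i\in I$. Let $C_{\Phi,I}$ be the event that $c$ is a strictly positive combination of $(\Pi a_i)_{i\in I}$ and that $v_{\Phi,I}^\top a_k>1$ for every $k\notin I$. Given $(a_i)_{i\in I}$, the second condition has probability $\varepsilon(v_{\Phi,I})^{n-b}$. Lemma 2 therefore gives

$$\mathbb P\big[C_{\Phi,I},\ \varepsilon(v_{\Phi,I})\le t\big]\le e\sqrt b\,t^b\cdot t^{n-b}\le e\sqrt n\,t^n.\tag{7}$$

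Now let $w=w_{[n]}$. Choose $\Phi$ so that $w/\|w\|$ is in its relative interior, and let $I$ be the set of support vectors. In a neighborhood of $w$ in $V$, the norm equals $u\mapsto c^\top u$. Hence $w$ locally minimizes this linear function over the feasible points of $V$. By Farkas' lemma, $c$ is a nonnegative combination of $(\Pi a_i)_{i\in I}$.

The general position properties force $|I|=b$ and make all coefficients positive. Thus $w=v_{\Phi,I}$ and $C_{\Phi,I}$ holds. Summing (7) over the $F_n$ pairs $(\Phi,I)$ proves (3).

Put $t_0=(e\sqrt nF_n)^{-1/n}$, so that $\Lambda=nt_0/(1+t_0)$. By (3) and the inequality $\log(1+t_0)\ge t_0/(1+t_0)$,

$$\mathbb P[n\varepsilon_n\le\Lambda]\le(1+t_0)^{-n}\le e^{-\Lambda}.$$

Adding (6) with $u=\Lambda$ finishes the proof, since $1+e^2<9$. ∎

### B.4 Proof of Corollary 1

The $\ell_1$ ball has $f_{b-1}=2^b\binom db\le\binom{2d}b$. Vandermonde's identity gives

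$$F_n\le\binom{2d+n}n\le\Big(\frac{e(2d+n)}n\Big)^n.\tag{8}$$

The $\ell_\infty$ ball has $f_{b-1}=2^{d-b+1}\binom d{b-1}$, so

$$F_n\le2^d\binom{d+n}{n-1}\le2^d\Big(\frac{2ed}n\Big)^n.$$

The bounds on $\Lambda$ follow because $(e\sqrt n)^{1/n}$ is at most $e$ and tends to $1$. ∎

## C Proofs for Section 4

### C.1 Sampling the features

**Lemma 3.** *For each $\gamma\in(0,1)$ there are $c,C>0$ such that, for every random feature sample with $n\ge C$ and $d\ge Cn$, the $\ell_1$-SVM satisfies*

$$\mathbb P\Big[\varepsilon_n\le(1-\gamma)\frac n{2d}\Big]\le e^{-cn}.$$

*Proof.* A *candidate* of size $b$ is a triple $(J,\sigma,I)$ with $J\subseteq[d]$, $I\subseteq[n]$, $|J|=|I|=b$ and $\sigma\in\{\pm1\}^J$. Almost surely, it determines a vector $v$ supported on $J$ and a vector $\alpha$ supported on $I$ through

$$(Av)_I=\mathbf 1,\qquad(A^\top\alpha)_J=\sigma.$$

Call the candidate *consistent* if $\operatorname{sign}v_J=\sigma$, $\alpha_I>0$, and $(Av)_k>1$ for $k\notin I$. Call it *optimal* if also $|(A^\top\alpha)_j|<1$ for all $j\notin J$.

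Almost surely exactly one candidate is optimal, and its $v$ is $w_{[n]}$. For existence, take the support and signs of $w_{[n]}$ together with its support vectors. Appendix B.3 shows that this is a consistent candidate. The optimality conditions for (1) give $\|A^\top\alpha\|_\infty\le1$, and equality at some $j\notin J$ has probability zero because $A$ has a density.

For uniqueness, suppose that a candidate is optimal. Complementary slackness forces every SVM solution to be supported on $J$ and tight on $I$. So the solution is $v$, which determines the candidate.

Fix a candidate, and condition on $(\omega_i,y_i)_{i\le n}$ and on $\theta_j,\xi_{ij}$ for $j\in J$. These variables determine consistency and $\varepsilon(v)$. The remaining columns are conditionally i.i.d. Let $\eta$ be the conditional probability that a fresh column $g$ satisfies $|\alpha^\top g|\ge1$. A consistent candidate is then optimal with conditional probability $(1-\eta)^{d-b}$.

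Write $b_*$ and $\eta_*$ for the values belonging to the optimal candidate. Put

$$t=(1-\gamma)\frac n{2d},\qquad\beta=\frac\gamma4,\qquad\tau=(1-2\beta)\frac nd.$$

Below, $o(1)$ refers to $\min(n,d/n)\to\infty$ and does not depend on the model. Applying (7) conditionally on $(\theta_j)_j$ shows that each candidate is consistent with $\varepsilon(v)\le t$ with probability at most $e\sqrt n\,t^n$. We split into three cases.

*Case 1: $b_*<(1-\beta)n$.* Since $2^b\binom db\le(2d)^b/b!\le e^n(2d/n)^b$,

$$\mathbb P[\varepsilon_n\le t,\ b_*<(1-\beta)n]\le e\sqrt n\,(2e)^n\Big(\frac n{2d}\Big)^{\beta n}.$$

*Case 2: $\eta_*>\tau$.* Summing over all candidates and using (8),

$$\mathbb P[\varepsilon_n\le t,\ \eta_*>\tau]\le e\sqrt n\,F_nt^n(1-\tau)^{d-n}\le\exp\big(n[\log(1-\gamma)+2\beta+o(1)]\big).$$

The bracket is at most $-\gamma/2+o(1)$.

*Case 3: $b_*\ge(1-\beta)n$ and $\eta_*\le\tau$.* Extend the sample to $D=\lceil(1+\beta)d\rceil$ features. At most one candidate is optimal in the extended sample. The columns are exchangeable, so for each fixed $J$ of size $b$,

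$$\sum_{\sigma,I}\mathbb E\big[\mathbf 1\{\text{consistent}\}(1-\eta)^{D-b}\big]\le\binom Db^{-1}.$$

Returning to $d$ features,

$$\mathbb P[b_*=b,\ \eta_*\le\tau]\le\frac{\binom db}{\binom Db}(1-\tau)^{-(D-d)}\le(1+\beta)^{-b}\,e^{(\beta-2\beta^2+o(1))n}.$$

We have $(1-\beta)\log(1+\beta)\ge\beta-\tfrac32\beta^2$. Summing over $b\ge(1-\beta)n$ therefore gives at most $\exp(-(\beta^2/2-o(1))n)$.

All three bounds are exponentially small once $n$ and $d/n$ are large enough. ∎

**Proof of Theorem 2.** Lemma 1 holds conditionally on $(\theta_j)_j$, and hence also after averaging over them. Part 1 follows from (5) with $k=1$ and Lemma 3.

For part 2, Lemma 3 and (6) give

$$\mathbb P[Z_n=0]\le e^{-cn}+e^2\sqrt{\lambda_n}\,e^{-(1-\gamma)\lambda_n}.$$

This suffices because $\lambda_n=o(n)$ and $\gamma$ is arbitrary.

For part 3, fix $K$ and $\gamma$. By (4) and Lemma 3, uniformly for $n<m\le n+L$,

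$$1\ge\sum_{k=0}^K\mathbb P[Z_m=k]\ge\sum_{k=0}^K\frac{((1-\gamma)\lambda)^k}{k!}\,\mathbb P[Z_{m-k}=0]-o(1).$$

Average over $m$. Shifting the window by $k$ changes the average of $\mathbb P[Z_m=0]$ by at most $K/L$, which tends to zero. Now let $K\to\infty$ and $\gamma\to0$. ∎

### C.2 Proof of Theorem 3

By symmetry, $A$ has i.i.d. Cauchy entries. We show that $\mathbb E(n\varepsilon_n)^k\to\lambda^k$ for each fixed $k$. Applying this with $n-k$ examples in (5) gives $\mathbb E\binom{Z_n}k\to\lambda^k/k!$, and the method of moments then proves the theorem.

A standard Cauchy variable $\xi$ satisfies $1/(2u)\le\mathbb P[|\xi|>u]\le1/u$ for $u\ge1$. Hence $\mathbb E\min(|\xi|,u)\le1+\log u$, and Markov's inequality gives

$$\mathbb P\Big[\sum_{i\le n}|\xi_i|>u\Big]\le\frac{n(1+\log u)}u.\tag{9}$$

Put $h=2d/\pi$, $T=n^{3/2}$ and $D_i=\max_j|a_{ij}|$. The variables $h/D_i$ are i.i.d. and converge in law to a standard exponential variable $W$. By stability of the Cauchy law, $\varepsilon(w)=\pi^{-1}\arctan\|w\|_1$.

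*Upper bound.* Call column $j$ *clean* for row $i$ if $\sum_{k\ne i}|a_{kj}|\le T$. This event is independent of row $i$, and it has probability $1-o(1)$ by (9). Let $D_i'$ be the largest $|a_{ij}|$ over the clean columns, attained at $j(i)$, with $D_i'=0$ if there are none. For large $n$,

$$\mathbb P[D_i'\ne D_i]=o(1),\qquad\mathbb P[D_i'\le u]\le e^{-d/(4u)}\quad(u\ge1).$$

Thus $\Omega=\{\min_iD_i'>dn^{-0.1}\}$ fails with probability at most $n\exp(-n^{0.1}/4)$.

On $\Omega$ we have $D_i'>T$, so the columns $j(i)$ are distinct. Let $Q_{ki}=a_{k,j(i)}/a_{i,j(i)}$. This matrix has unit diagonal, and the off-diagonal part of each column has $\ell_1$ norm at most $Tn^{0.1}/d=O(n^{-0.4})$. By the Neumann series, $z=Q^{-1}\mathbf 1$ satisfies $\|z-\mathbf 1\|_1=O(n^{0.6})$.

The vector with entries $z_i/a_{i,j(i)}$ at the positions $j(i)$, and zeros elsewhere, is feasible. Writing $Y_i=\min(h/D_i',n^{0.1})$ and $\bar Y=n^{-1}\sum_iY_i$, we obtain

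$$\frac hn\|w_{[n]}\|_1\le\bar Y+O(n^{-0.3})\quad\text{on }\Omega.$$

We have $\mathbb P[Y_i>u]\le e^{-u/4}$ for all $u\ge0$, so each moment of $\bar Y$ is bounded. Also, $Y_i$ agrees with $\min(h/D_i,n^{0.1})$ with probability $1-o(1)$, so their difference tends to zero in mean. The latter variables are i.i.d., with bounded variance and mean tending to $1$. Hence $\bar Y\to1$ in probability, and

$$n\varepsilon_n\le\frac{n^2}{2d}\big(\bar Y+o(1)\big)+n\mathbf 1_{\Omega^c}.$$

So each moment of $n\varepsilon_n$ is bounded, and $n\varepsilon_n\le\lambda+o_{\mathbb P}(1)$. This settles the case $\lambda=0$.

*Lower bound.* Let $\lambda>0$, so that $d=\Theta(n^2)$. Put

$$C_j=\sum_i|a_{ij}|,\qquad S_j=\sum_i|a_{ij}|\,\mathbf 1\{|a_{ij}|\le T\}.$$

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{S_j/T}\le\exp(2n(1+\log T)/T)\le2$ for large $n$. Thus $\max_jS_j\le2T\log d=o(h)$ with probability at least $1-2/d$.

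Fix $\beta>0$. Call row $i$ *good* if $C_j\le D_i+\beta h$ for every $j$ with $|a_{ij}|>T$. By (9), a row fails to be good with probability at most

$$\frac dT\cdot\frac{n(1+\log(\beta h))}{\beta h}=o(1).$$

Set $\alpha_i=1/(D_i+\beta h)$ for good rows, and $\alpha_i=0$ otherwise. With probability tending to one, every column satisfies

$$\sum_i\alpha_i|a_{ij}|\le\sum_{i:|a_{ij}|>T}\frac{|a_{ij}|}{C_j}+\frac{S_j}{\beta h}\le1+o(1).$$

On this event, $\sum_i\alpha_i\le\alpha^\top Aw_{[n]}\le(1+o(1))\|w_{[n]}\|_1$.

The variables $h\alpha_i$ are bounded by $1/\beta$, and each agrees with $h/(D_i+\beta h)$ with probability $1-o(1)$. So their average tends in probability to $\mathbb E[W/(1+\beta W)]$, which tends to $1$ as $\beta\to0$.

Together with the upper bound, this gives $(h/n)\|w_{[n]}\|_1\to1$ in probability, and hence $n\varepsilon_n\to\lambda$ in probability. The moment bounds then give convergence of all moments. ∎

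### C.3 Proof of Proposition 2

Let $d_2=\lceil n^{3/2}\rceil$ and $d_1=d-d_2$. Take

$$x=\sigma\,(e_J+n^{-1}e_{d_1+H}),$$

with $\sigma$, $J$, $H$ independent and uniform on $\{\pm1\}$, $[d_1]$, $[d_2]$. The labels can be absorbed into the signs $\sigma_i$. Call an example *paired* if another example has the same $J$, and *single* otherwise.

Consider the event that the pairs $(\sigma_i,J_i)$ are distinct and that no paired example shares its $H$ with another example. Its probability is at least

$$\prod_{i<n}\Big(1-\frac i{2d_1}\Big)-\frac{n^3}{d_1d_2}=e^{-n^2/(4d)}-o(1).$$

The event persists when examples are deleted.

On this event, put $w_{J_i}=\sigma_i$ for single examples and $w_{d_1+H_i}=n\sigma_i$ for paired ones, with zeros elsewhere. This $w$ is feasible. Put $\alpha_i=1$ for single examples and $\alpha_i=n$ for paired ones. Then $\|A^\top\alpha\|_\infty\le1$ and $\sum_i\alpha_i=\|w\|_1$.

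By duality, the optimal value is the number of single examples plus $n$ times the number of paired ones. Deleting an example lowers this by $1$ or by $2n-1$. ∎

## D Proofs for Section 5

**Proof of Theorem 4.** For a nonempty $I\subseteq[n]$, let $U=\bigcup_{i\in I}B_i$. Write a point of the unit cube as $w=\mathbf 1-2u$ with $u\in[0,1]^d$, and let $u(S)=\sum_{j\in S}u_j$. Then

$$w^\top a_i=s-\tfrac12-2u(B_i)+\frac{u([d])}d,\qquad u([d])\le d-|U|+n\max_{i\in I}u(B_i).$$

Since $n\le d$, it follows that $\min_{i\in I}w^\top a_i\le s+\frac12-|U|/d$. Equality holds when $u$ is the indicator of $[d]\setminus U$. So the margin is $M(I)=s+\frac12-|U|/d>0$.

Strict SVP therefore occurs exactly when no $B_i$ is covered by the other sets. The $s$ coordinates of $B_i$ are covered independently, and each is left uncovered with probability

$$(1-1/m)^{n-1}\ge e^{-(n-1)/(m-1)}\ge\tfrac12.$$

A union bound over $i$ finishes the proof. ∎

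## E Proofs for Section 6

### E.1 Proof of Theorem 5

Let $X_j$ be the number of sets $B_i$ containing $j$. These variables are $\mathrm{Binomial}(n,1/n)$. They have uniformly bounded exponential moments, and any two are asymptotically independent. Chebyshev's inequality gives

$$\frac1d\sum_jg(X_j)\to\mathbb Eg(X)\quad\text{in probability}\tag{10}$$

for each $g$ of at most exponential growth. Write $w^{(i)}=w_{[n]\setminus\{i\}}$. Every $o_{\mathbb P}(1)$ term below is uniform in $i$.

*Step 1: a feasible vector.* Fix $\beta>0$ and put $v_j=(1+\beta)X_j^r/\kappa$. Each $v^\top a_i$ is an average of $s$ i.i.d. terms with bounded variance and mean tending to $1+\beta$. So the expected number of violated constraints is $O(n/s)$.

For each violated constraint $i$, replace $v_j$ by $\max(v_j,1)$ for $j\in B_i$. This makes $v$ feasible and adds $O_{\mathbb P}(n)=o_{\mathbb P}(d)$ to $\|v\|_p^p$. Since $rp=1+r$ and $\beta$ is arbitrary, (10) gives

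$$d^{-1}\|w^{(i)}\|_p^p\le\kappa^{1-p}+o_{\mathbb P}(1).\tag{11}$$

*Step 2: the shape of the solution.* The optimality conditions give multipliers $\alpha_k\ge0$ such that

$$w_j^{(i)}=\Big(\sum_{k\ne i:\ j\in B_k}\alpha_k\Big)^r.$$

If $\alpha_k>0$, then $1=a_k^\top w^{(i)}\ge\alpha_k^r$. Hence $0\le w_j^{(i)}\le X_j^r$. Summing the constraints also gives $d^{-1}\sum_jw_j^{(i)}X_j\ge1-1/n$.

For $u\ge0$ and integers $k\ge0$, define

$$\psi(u,k)=u^p-p\kappa^{1-p}uk+(p-1)\kappa^{-p}k^{1+r}.$$

This function is nonnegative and vanishes only at $u=k^r/\kappa$. The summed constraints, (10) and (11) give

$$d^{-1}\sum_j\psi(w_j^{(i)},X_j)=o_{\mathbb P}(1).$$

*Step 3: exponential moments.* Fix $t\ge0$, and for $K>0$ put

$$g_K(k)=\max_{0\le u\le k^r}\{e^{t\kappa u}-K\psi(u,k)\}.$$

Since $\kappa\ge1$ and $r\le1$, we have $e^{tk^r}\le g_K(k)\le e^{t\kappa k}$. By compactness, $g_K(k)\downarrow e^{tk^r}$ as $K\to\infty$. Use Step 2 and (10) for fixed $K$, and then let $K\to\infty$ by dominated convergence. This yields

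$$d^{-1}\sum_je^{t\kappa w_j^{(i)}}\le\mathbb Ee^{tX^r}+o_{\mathbb P}(1).$$

*Step 4: the omitted example.* Because $c>1/R_p$, we can choose $t$ and $\rho$ with

$$e^{-t\kappa}\,\mathbb Ee^{tX^r}<\rho<e^{-1/c}.$$

Let $G_i$ be the event $d^{-1}\sum_j\exp(t\kappa(w_j^{(i)}-1))\le\rho$. It does not depend on $B_i$, and Step 3 gives $\mathbb P[\bigcap_iG_i]\to1$. On $G_i$, Markov's inequality and the AM–GM inequality give

$$\mathbb P\big[a_i^\top w^{(i)}\ge1\,\big|\,w^{(i)}\big]\le\prod_{l=1}^s\frac1n\sum_{j\in\text{block }l}e^{t\kappa(w_j^{(i)}-1)}\le\rho^s=o(1/n).$$

So, with probability tending to one, each $w^{(i)}$ violates constraint $i$. The $\ell_p$ norm is strictly convex, so minimizers are unique and strict SVP follows.

*The constants.* For $p=4$, summing the Poisson series gives $\kappa=1.2269\ldots$ and $\mathbb Ee^{3X^{1/3}}=22.91\ldots$. Hence

$$R_4>3(1.226)-\log23>0.542>1/1.85.$$

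For $p\to\infty$, take $t=1/r$. Dominated convergence gives

$$R_p\ge\mathbb E\frac{(1+X)^r-1}r-\log\mathbb Ee^{(X^r-1)/r}\longrightarrow\mathbb E\log(1+X)-\log\mathbb EX=0.573\ldots,$$

which exceeds $1/1.75$. ∎

### E.2 Proof of Proposition 3

Let $\omega$ be uniform on $[0,2\pi)$, and take

$$a=(1,\cos\omega,\sin\omega,\dots,\cos(n-1)\omega,\sin(n-1)\omega).$$

Use the strictly convex norm $\|w\|=(\mathbb E|w^\top a|^q)^{1/q}$ with $q>1$. The constant function $1$ is always feasible. When example $i$ is omitted, so is the trigonometric polynomial

$$f_i(\omega)=1-\prod_{k\ne i}\sin^2\frac{\omega-\omega_k}2,$$

which has degree $n-1$ and takes values in $[0,1)$ almost everywhere. With $w^{(i)}=w_{[n]\setminus\{i\}}$, Markov's inequality and optimality give

$$\mathbb P[a_i^\top w^{(i)}\ge1]\le\mathbb E\|w^{(i)}\|^q\le\mathbb Ef_i(\omega)^q.$$

The right side tends to zero as $q\to\infty$. Choose $q$ so that it is at most $\delta/n$, and take a union bound over $i$. ∎
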